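\documentclass[10pt]{amsart}
\usepackage{enumerate}
\usepackage{amssymb}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\1{\mathbf{1}}
\def\E{{\textnormal E}}
\def\P{{\textnormal P}}
\def\R{{\mathbb R}}
\def\cN{{\mathcal N}}
\def\sd{\mathbin{\triangle}}

\begin{document}
\title{Admissible weights for time-dependent uniform empirical processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\{X_t:t\in E\}$ be a process with uniform marginals. We characterize the weights $w(t,x)\geq0$ for which the empirical process based on $\{w(t,x)(\1_{X_t\leq x}-x)\}$ converges weakly in $\ell^\infty(E\times(0,1))$, in terms of an integral test and the unweighted process on the level sets of $w$. No regularity of $w$ and no measurability of suprema are assumed. Under Yang's WL-condition, a positive weight $w(x)$ is admissible if and only if it satisfies the integral test and an envelope condition. For the copula of a sample continuous Gaussian process on a separable metric space, we give explicit necessary and sufficient conditions without the WL-condition. As an example, a positive weight $w(x)$ is admissible for the copula of fractional Brownian motion of index $H$ on $[1,2]$ if and only if it is locally bounded and $w(x)^2\hat x(\log(1/\hat x))^{1/(2H)}\to0$ as $\hat x=x\wedge(1-x)\to0$.
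\end{abstract}
\maketitle

\section{Introduction}

By Donsker's theorem \cite{Don}, the empirical process of an iid uniform sample converges weakly to a Brownian bridge. The Chibisov--O'Reilly theorem \cite{Chi,Ore,CCHM} says by which weights, monotone near the endpoints, it may be multiplied without destroying the convergence. The answer is an integral test. Kuelbs, Kurtz and Zinn \cite{KKZ} replaced the sample by iid copies of a process, and proved a central limit theorem (CLT) uniform in time and level under their L-condition. Yang \cite{Yang} studied the weighted version
\begin{equation}\label{eq:process}
n^{-1/2}\sum_{i=1}^n w(t,x)\big(\1_{X_i(t)\leq x}-x\big),\qquad t\in E,\ 0<x<1,
\end{equation}
where $X,X_1,X_2,\dots$ are iid processes with uniform marginals. In \cite{Yang} the weight does not depend on $t$. It is continuous, symmetric and regularly varying, and has two monotonicity properties near $0$. The main theorem there, which rests on \cite{AGOZ}, says that the integral test, an envelope condition and a local oscillation bound, the WL-condition, together imply the CLT.

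We replace this sufficient condition by necessary and sufficient ones. Theorem~\ref{thm:main} treats every uniform process and every function $w(t,x)\geq0$. It reduces the CLT to the integral test and to two properties of the unweighted process on the sets $\{w>\lambda\}$. We then make these properties explicit in two situations. Under the WL-condition, for an arbitrary positive $w(x)$, only the integral test and the envelope condition remain (Theorem~\ref{thm:WL}). For copulas of sample continuous Gaussian processes on a separable metric space, we compute the relevant expected suprema up to absolute constants (Theorem~\ref{thm:Q}). This identifies all admissible weights for such processes (Theorem~\ref{thm:gauss} and Corollary~\ref{cor:gauss}), including cases in which the WL-condition fails for every weight.

Several earlier works are close to this one. Alexander \cite{Ale} found necessary and sufficient conditions for weighted empirical processes on Vapnik--\v Cervonenkis classes of sets; the classes considered here need not be of that type. Gin\'e and Koltchinskii \cite{GK} obtained weighted CLTs for suitably measurable classes, with weights that are monotone functions of the standard deviation. They slice the class and apply a concentration inequality on each slice. We use this method, slicing by the value of $w$. Splitting a class into a finite net and a small remainder is a device of Gin\'e and Zinn \cite{GZ}. Bartl and Mendelson \cite{BM} proved variance-dependent bounds for Gaussian half-spaces that are sharp up to logarithmic factors. The idea of bounding the number of sign changes by a local Gaussian width comes from the theory of random hyperplane tessellations \cite{PV,DMS}.

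Section~\ref{s:pre} contains notation and maximal inequalities. The general criterion and its form under the WL-condition are in Section~\ref{s:main}. Section~\ref{s:gauss} deals with Gaussian copulas, and Section~\ref{s:ex} gives examples. One lemma is proved in the appendix.

\section{Preliminaries}\label{s:pre}

Let $X=\{X_t:t\in E\}$ be a \emph{uniform process} on $(\Omega,\mathcal A,\P)$: each $X_t$ takes values in $(0,1)$ and is uniformly distributed. The sample points $\omega_1,\omega_2,\dots$ are the coordinates of the product space, and $\P^*,\E^*$ denote outer probability and expectation. The letter $C$ denotes absolute constants. We write $f\lesssim h$ for $f\leq Ch$, and $f\asymp h$ for $f\lesssim h\lesssim f$. Covering numbers are denoted by $\cN$.

Put $T=E\times(0,1)$. For $\tau=(t,x)\in T$ let
\[
A_\tau=\begin{cases}\{X_t\leq x\},&x\leq1/2,\\ \{X_t>x\},&x>1/2,\end{cases}
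\qquad p_\tau=\P(A_\tau)=\hat x:=x\wedge(1-x).
\]
We call $E\times(0,1/2]$ and $E\times(1/2,1)$ the two \emph{halves} of $T$. With $N_n(A)=\sum_{i\leq n}\1_A(\omega_i)$, set
\[
\nu_n(\tau)=n^{-1/2}\big(N_n(A_\tau)-np_\tau\big).
\]
The process \eqref{eq:process} is $w\nu_n$, up to a change of sign on the second half.

\begin{definition}
A function $w:T\to[0,\infty)$ is \emph{admissible} if $\tau\mapsto w(\tau)(\1_{A_\tau}-p_\tau)$ is bounded outside a null set, and $w\nu_n$ converges weakly in $\ell^\infty(T)$ to a Radon Gaussian measure. It is \emph{pregaussian} if the centered Gaussian process with the covariance of $w\nu_1$ has a version with bounded paths that are uniformly continuous for its $L_2$ distance. A set $S\subset T$ is \emph{Donsker}, respectively pregaussian, if $\1_S$ is admissible, respectively pregaussian.
\end{definition}

We use the following facts from \cite[Sections 1.5, 2.3.2 and 2.10]{VW}. Admissibility is equivalent to total boundedness together with asymptotic equicontinuity. Finite unions of Donsker sets are Donsker. An admissible $w$ is pregaussian and satisfies
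\begin{gather}
\sup_n\E^*\|w\nu_n\|_T<\infty,\qquad \lim_{\lambda\to\infty}\lambda^2\P^*(\|w\nu_1\|_T>\lambda)=0,\label{eq:nec1}\\
\lim_{\delta\to0}\limsup_n\E^*\sup\{|w\nu_n|(\tau):w(\tau)^2p_\tau\leq\delta\}=0.\label{eq:nec2}
\end{gather}
The last line is asymptotic equicontinuity in mean, after the zero function is adjoined to the class.

A \emph{continuous Gaussian distance} is the $L_2$ distance $\rho$ of a centered Gaussian process $G$ with bounded and uniformly $\rho$-continuous paths. We use the Sudakov--Fernique comparison, Sudakov's minoration, Dudley's entropy bound, Gaussian concentration and the majorizing measure theorem in their usual forms \cite{LT,Tal}. In particular, a Gaussian distance dominated by a continuous one is continuous. For continuous $\rho$, as $\varepsilon\to0$,
\begin{equation}\label{eq:gfacts}
\varepsilon^2\log\cN(\rho,\varepsilon)\to0,\quad \E\sup_{\rho(s,t)\leq\varepsilon}|G_s-G_t|\to0,\quad \E\sup_{\|G_t\|_2\leq\varepsilon}|G_t|\to0 .
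\end{equation}

Let $W$ be the isonormal process on $L_2(\P)$, and write $W(\tau)=W(\1_{A_\tau})$. Since $p_\tau\leq1/2$, the $L_2$ distances of $W$ and $\nu_1$ on $T$ are equivalent. Hence $S$ is pregaussian exactly when $\P(A_\sigma\sd A_\tau)^{1/2}$ is a continuous Gaussian distance on $S$. For a finite class $\mathcal F$ of measurable functions bounded by $1$, chaining with Bernstein's inequality and the majorizing measure theorem \cite[Theorems 1.2.7 and 2.1.1]{Tal} give
\begin{equation}\label{eq:finite}
\E\max_{f\in\mathcal F}\Big|n^{-1/2}\sum_{i\leq n}(f(\omega_i)-\E f)\Big|\lesssim\E\max_{f\in\mathcal F}|W(f)|+n^{-1/2}\log(2|\mathcal F|).
\end{equation}

To $S\subset T$ we attach four numbers, all equal to zero if $S$ is empty:
\begin{align*}
Q(S)&=\sup_n\E^*\|\nu_n\|_S,& g(S)&=\sup_{F\subset S\text{ finite}}\E\|W\|_F,\\
M(S)&=\P^*\Big(\bigcup_{\tau\in S}A_\tau\Big),& a(S)&=\sup_{\tau\in S}p_\tau\leq M(S).
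\end{align*}

\begin{lemma}\label{lem:basic}
$\E^*\|\nu_n\|_S\leq2\sqrt n\,M(S)$, $\sqrt{M(S)}\leq8Q(S)$ and $g(S)\leq9Q(S)$.
\end{lemma}
\begin{proof}
The first bound is the triangle inequality. Write $M=M(S)$. If $M\geq1/4$, then $n=1$ gives $Q(S)\geq M/2\geq\sqrt M/4$. If $0<M<1/4$, take $n=\lfloor1/(2M)\rfloor$. With outer probability $1-(1-M)^n>1/5$, some $A_\tau$, $\tau\in S$, contains a sample point. Since $np_\tau\leq1/2$, we then have $\|\nu_n\|_S\geq1/(2\sqrt n)\geq\sqrt{M/2}$. This proves the second bound. Finally, $W(\tau)=W(\1_{A_\tau}-p_\tau)+p_\tau W(1)$, so the finite-dimensional CLT gives $g(S)\leq Q(S)+a(S)$.
\end{proof}

The next lemma is a weak form of Talagrand's inequality that needs no measurability of suprema. It is proved in the appendix.

\begin{lemma}\label{lem:tail}
If $y>0$ and $y\geq160\,Q(S)$, then for every $n$,
\[
\P^*(\|\nu_n\|_S>y)\leq C\exp\Big(-\frac{y^2}{Ca(S)}\Big)+\frac C{y\sqrt n}.
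\]
\end{lemma}

\begin{definition}
Let $m\geq1$ and $q>0$. An \emph{$(m,q)$-net} of $S$ is a cover of $S$ by at most $e^m$ cells $B\subset S$, each with a center $\tau_B\in S$, such that for every cell and every integer $k\geq m$,
\[
\P^*\big(\exists\sigma\in B:\ \omega_1,\dots,\omega_k\in A_\sigma\sd A_{\tau_B}\big)\leq q^k .
\]
\end{definition}

\begin{lemma}\label{lem:net}
\begin{enumerate}[\textup{(}i\textup{)}]
\item If $S$ has an $(m,q)$-net, then
\[
\E^*\|\nu_n\|_S\lesssim g(S)+n^{-1/2}(m+nq).
\]
\item If $S$ is pregaussian and has $(m(q),q)$-nets for all small $q$, with $q\,m(q)\to0$ as $q\to0$, then $S$ is Donsker.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\pi\sigma$ be the center of a cell containing $\sigma$, and put $U=\sup_{\sigma\in S}N_n(A_\sigma\sd A_{\pi\sigma})$. For $k\geq m$,
\[
\P^*(U\geq k)\leq e^m\binom nkq^k\leq(e^2nq/k)^k,
\]
so $\E^*U\lesssim m+nq$. The definition of a net also gives $\P(A_\sigma\sd A_{\pi\sigma})\leq q$. Therefore
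\[
\E^*\sup_{\sigma\in S}|\nu_n(\sigma)-\nu_n(\pi\sigma)|\lesssim n^{-1/2}(m+nq).
\]
Applying \eqref{eq:finite} to the centers proves (i). Applying it to differences of centers gives
\[
\E^*\sup_{\P(A_\sigma\sd A_\tau)\leq\delta}|\nu_n(\sigma)-\nu_n(\tau)|\lesssim\E\sup_{\P(A_\sigma\sd A_\tau)\leq\delta+2q}|W(\sigma)-W(\tau)|+\frac{m+nq}{\sqrt n},
\]
with suprema over $S$. For $q=\eta/\sqrt n$ the last term tends to $\eta$. As $\eta>0$ is arbitrary, \eqref{eq:gfacts} gives asymptotic equicontinuity, and (ii) follows.
\end{proof}

\section{Weak convergence with an arbitrary weight}\label{s:main}

For $w:T\to[0,\infty)$, $\lambda>0$ and $0<x<1/2$, put
\[
T_\lambda=\{\tau:w(\tau)>\lambda\},\qquad \bar w(x)=\sup\{w(\tau):p_\tau>x\}.
\]
The \emph{integral test} is
\begin{equation}\label{eq:I}
\int_0^{1/2}x^{-1}\exp\big[-c/(x\bar w(x)^2)\big]\,dx<\infty\quad\text{for all }c>0.
\end{equation}
It forces $\bar w$ to be finite. The \emph{envelope condition} is
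\begin{equation}\label{eq:env}
\lim_{\lambda\to\infty}\lambda^2M(T_\lambda)=0 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $X$ be any uniform process. A function $w:T\to[0,\infty)$ is admissible if and only if the following three conditions hold.
\begin{enumerate}[\textup{(}i\textup{)}]
\item $T_\lambda$ is Donsker for every $\lambda>0$.
\item $\lambda Q(T_\lambda)\to0$, both as $\lambda\to\infty$ and as $\lambda\to0$.
\item The integral test \eqref{eq:I} holds.
\end{enumerate}
\end{theorem}

\begin{definition}[\cite{Yang}]
Let $w=w(x)>0$. The pair $(X;w)$ satisfies the \emph{WL-condition} if there are a constant $L$ and a continuous Gaussian distance $\rho$ on $E$ such that, for all $t\in E$, $0<x<1$ and $\varepsilon>0$, each of the sets
\[
\{\exists s:\rho(s,t)\leq\varepsilon,\ X_t\leq x<X_s\},\qquad\{\exists s:\rho(s,t)\leq\varepsilon,\ X_s\leq x<X_t\}
\]
has outer probability at most $L\varepsilon^2/w(x)^2$.
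\end{definition}

\begin{theorem}\label{thm:WL}
Let $w=w(x)$ be any positive function on $(0,1)$ such that $(X;w)$ satisfies the WL-condition. Then $w$ is admissible if and only if \eqref{eq:I} and \eqref{eq:env} hold.
\end{theorem}

\begin{remark}
(1) Theorem~\ref{thm:WL} contains \cite[Theorem 3.3]{Yang}. The weights of that theorem are continuous, symmetric and non-increasing near $0$. Hence $\bar w\leq w\vee\textup{const}$, and $M(T_\lambda)=\P^*(\sup_tw(X_t)>\lambda)$ for large $\lambda$. So the integral and envelope hypotheses of \cite{Yang} give \eqref{eq:I} and \eqref{eq:env}. We have removed continuity, symmetry, regular variation and the monotonicity of both $w(x)$ and $xw(x)^2$, and have added the converse.

(2) The proof of Theorem~\ref{thm:main} uses only that $(A_\tau)$ is a family of events with $\P(A_\tau)=p_\tau\leq1/2$. It therefore applies to a process $Y$ with arbitrary marginals: take $T=E\times\R$, and let $A_{t,y}$ be the less probable of $\{Y_t\leq y\}$ and its complement. The marginal distribution functions need not be strictly increasing.
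\end{remark}

\subsection{The integral test}

\begin{lemma}\label{lem:I}
A pregaussian weight satisfies \eqref{eq:I}. Moreover, \eqref{eq:I} implies, with $a_j=a(T_{2^j})$,
\begin{equation}\label{eq:series}
\sum_{j\in\mathbb Z}\exp[-c/(4^ja_j)]<\infty\ \text{ for all }c>0,\qquad\lim_{\lambda\to\infty}\sup_{\tau\in T_\lambda}w(\tau)^2p_\tau=0 .
\end{equation}
\end{lemma}
\begin{proof}
Let $G$ be the bounded, uniformly continuous Gaussian process with the covariance of $w\nu_1$. The numbers
\[
v_k=\sup\{w(\tau)^2p_\tau:2^{-k-1}<p_\tau\leq2^{-k}\},\qquad k\geq1,
\]
are bounded. For $2^{-k-1}<x\leq2^{-k}$ we have $x\bar w(x)^2\leq\max_{i\leq k}2^{i+1-k}v_i$. So the integral in \eqref{eq:I} is at most $\sum_i\sum_{l\geq0}\exp(-c2^{l-1}/v_i)$. It is thus enough to show that $\sum_ke^{-c/v_k}<\infty$ for all $c>0$.

We may restrict $k$ to an infinite subset of one residue class modulo $10$ on which $v_k>0$. Choose $\tau_k$ in the $k$th range with $s_k^2:=\E G(\tau_k)^2\geq v_k/4$. For $k<l$, the correlation of $G(\tau_k)$ and $G(\tau_l)$ is at most $2(p_{\tau_l}/p_{\tau_k})^{1/2}\leq3\cdot2^{-(l-k)/2}$ in absolute value. The off-diagonal row sums are then below $1/2$, so the covariance matrix dominates $\frac12\operatorname{diag}(s_k^2)$. Total boundedness now forces $s_k\to0$, and uniform continuity gives $G(\tau_k)\to0$ almost surely. By Anderson's inequality, $s_k\xi_k\to0$ almost surely for independent standard normal $\xi_k$. The Borel--Cantelli lemma gives $\sum_ke^{-c/s_k^2}<\infty$ for all $c>0$, as required.

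For the second assertion let $f(z)=e^{-c/z}$. Since $\lambda<\bar w(x)$ if and only if $x<a(T_\lambda)$, Tonelli's theorem gives
\[
\int_0^{1/2}f(x\bar w(x)^2)\frac{dx}x=\iint_{\lambda<\bar w(x)}2\lambda f'(x\lambda^2)\,d\lambda\,dx=2\int_0^\infty f(\lambda^2a(T_\lambda))\frac{d\lambda}\lambda .
\]
On $[2^{j-1},2^j]$ we have $\lambda^2a(T_\lambda)\geq4^{j-1}a_j$, so the series converges. In particular $4^ja_j\to0$ as $j\to\infty$, which gives the limit in \eqref{eq:series}.
\end{proof}

\subsection{Proofs of the theorems}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity.} Multiplication by the bounded function $\1_{T_\lambda}/w$ is continuous on $\ell^\infty(T)$, which gives (i). Lemma~\ref{lem:I} gives (iii). On $\bigcup_{\tau\in T_\lambda}A_\tau$ we have $\|w\nu_1\|_T>\lambda/2$, so \eqref{eq:nec1} implies \eqref{eq:env}.

Given $\varepsilon>0$, choose $\delta$ and $n_0$ such that the expectation in \eqref{eq:nec2} is at most $\varepsilon$ for $n\geq n_0$. For large $\lambda$, \eqref{eq:series} shows that $w^2p\leq\delta$ on $T_\lambda$. Using Lemma~\ref{lem:basic} for $n<n_0$, we get
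\[
\lambda Q(T_\lambda)\leq\varepsilon+2\sqrt{n_0}\,\lambda M(T_\lambda).
\]
Also $w>\sqrt\delta$ wherever $w^2p>\delta$. Hence for every $\lambda$,
\[
\lambda Q(T_\lambda)\leq\varepsilon+\lambda\delta^{-1/2}\sup_n\E^*\|w\nu_n\|_T+\lambda\sqrt{n_0}.
\]
Letting $\lambda\to\infty$ in the first bound and $\lambda\to0$ in the second proves (ii).

\emph{Sufficiency.} By (ii) and Lemma~\ref{lem:basic}, \eqref{eq:env} holds. Together with \eqref{eq:series}, this shows that $w\nu_1$ is bounded outside a null set. Let $S_J=\{2^{-J}<w\leq2^J\}$. By (i), $w\1_{S_J}$ is admissible. So $w\nu_n$ is asymptotically tight, and $w$ is admissible, once we show that for each $\eta>0$,
\begin{equation}\label{eq:goal}
\lim_{J\to\infty}\limsup_n\P^*\big(\|w\nu_n\|_{T\setminus S_J}>\eta\big)=0 .
\end{equation}

Fix $\delta>0$. With inner probability at least $1-nM(T_{\delta\sqrt n})$, which tends to $1$, no $A_\tau$ with $w(\tau)>\delta\sqrt n$ contains a sample point. In that case, for these $\tau$,
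\[
|w\nu_n|(\tau)=\sqrt n\,w(\tau)p_\tau\leq\delta^{-1}\sup_{T_{\delta\sqrt n}}w^2p\longrightarrow0 .
\]
Every other $\tau\notin S_J$ with $w(\tau)>0$ satisfies $2^j<w(\tau)\leq2^{j+1}$ for some $j$ with $|j|\geq J$ and $2^j\leq\delta\sqrt n$. For large $J$, condition (ii) allows us to apply Lemma~\ref{lem:tail} to each such $T_{2^j}$ with $y=\eta2^{-j-1}$. Summing over $j$, we bound the upper limit in \eqref{eq:goal} by
\[
C\sum_{|j|\geq J}\exp\Big(-\frac{\eta^2}{C4^ja_j}\Big)+\frac{C\delta}\eta .
\]
Let $\delta\to0$ and $J\to\infty$, and use \eqref{eq:series}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:WL}]
The necessity of \eqref{eq:I} and \eqref{eq:env} has just been shown. For sufficiency we verify (i) and (ii) of Theorem~\ref{thm:main}. Rescale $\rho$ so that $L=1$. Let $H_0$ be the Gaussian process with distance $\rho$, and put
\[
h(\varepsilon)=\E\sup_{\rho(s,t)\leq\varepsilon}|H_0(s)-H_0(t)|,\qquad\cN(\varepsilon)=\cN(E,\rho,\varepsilon).
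\]
It suffices to treat the intersection $S=E\times I_\lambda$ of $T_\lambda$ with one half of $T$, and we may assume it is nonempty. Write $a=a(S)$ and $M=M(T_\lambda)$. Then $I_\lambda$ lies in an interval of length $a$. Also $\lambda^2a\leq\lambda^2M\to0$ in both limits, $\lambda\to\infty$ and $\lambda\to0$.

\emph{The Gaussian term.} On $S$ the WL-condition gives
\[
\P(A_{s,x}\sd A_{t,y})\leq2\lambda^{-2}\rho(s,t)^2+|x-y| .
\]
Compare $W$ with $\sqrt2\lambda^{-1}H_0(t)+\beta(\hat x)$, where $\beta$ is an independent Brownian motion. We see that $S$ is pregaussian, and that $\E\sup_{B\times I_\lambda}W\leq\sqrt2\lambda^{-1}h(\varepsilon)+\sqrt a$ for every $\rho$-ball $B$ of radius $\varepsilon$. The variance of $W$ on $S$ is at most $a$. Gaussian concentration over $\cN(\varepsilon)$ balls therefore yields
\[
\lambda g(S)\lesssim h(\varepsilon)+\big(\lambda^2a\log(2\cN(\varepsilon))\big)^{1/2}.
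\]
As $\varepsilon$ is arbitrary, $\lambda g(S)\to0$ in both limits.

\emph{Nets.} Let $q>0$. Cover $E$ by $\cN(\lambda\sqrt q)$ balls $B$ of radius $\lambda\sqrt q$, and split $I_\lambda$ into at most $1+a/q$ sets $I$ of diameter at most $q$. Give the cell $B\times I$ the center $(t,x_0)$, where $t$ is the center of $B$ and $x_0\in I$. The union of the sets $A_{s,x}\sd A_{t,x_0}$ over the cell is contained in the union of $\{\inf I\leq X_t\leq\sup I\}$ and
\[
\bigcup_{x\in I}\{X_t>\sup I,\ \exists s\in B:X_s\leq x\},\qquad
\bigcup_{x\in I}\{X_t<\inf I,\ \exists s\in B:X_s>x\}.
\]
Each displayed union is monotone in $x$, and its members have outer probability at most $q$ by the WL-condition. Outer probability is continuous along increasing sequences, so each union has outer probability at most $q$. We have therefore built an $(m,3q)$-net with
\[
m=1+\log\cN(\lambda\sqrt q)+\log(1+a/q).
\]
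By \eqref{eq:gfacts}, $qm\to0$ as $q\to0$, and Lemma~\ref{lem:net}(ii) shows that $S$ is Donsker.

Now fix $\eta>0$ and, given $n$, take $q=\eta/(\lambda\sqrt n)$. If $q\geq M$, Lemma~\ref{lem:basic} gives $\lambda\E^*\|\nu_n\|_S\leq2\eta$. If $q<M$, Lemma~\ref{lem:net}(i) gives
\[
\lambda\E^*\|\nu_n\|_S\lesssim\lambda g(S)+\eta+\frac{\lambda^2qm}\eta,\qquad
\lambda^2qm\leq2\lambda^2M+\sup_{\varepsilon\leq\lambda\sqrt M}\varepsilon^2\log\cN(\varepsilon).
\]
The last bound does not depend on $n$, and it tends to zero in both limits. Hence $\lambda Q(S)\to0$.
\end{proof}

\section{Gaussian copula processes}\label{s:gauss}

Throughout this section, $E$ is a separable metric space and $Y$ is a centered Gaussian process on $E$ with unit variance and continuous paths. Any countable set with the discrete metric is allowed. Let $X_t=\Phi(Y_t)$, where $\Phi$ is the standard normal distribution function, with density $\phi$ and tail $\Psi=1-\Phi$.

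For $\tau=(t,x)$ put $u_\tau=\Psi^{-1}(p_\tau)\geq0$. Put $Y_\tau=-Y_t$ if $x\leq1/2$, and $Y_\tau=Y_t$ otherwise. Then
\[
\{Y_\tau>u_\tau\}\subset A_\tau\subset\{Y_\tau\geq u_\tau\}.
\]
We write $d$ for the $L_2$ distance of $Y$, on $E$ or on $T$, and set
\[
\ell(S)=\E\sup_{\tau\in S}\frac{|Y_\tau|}{1+u_\tau}.
\]
By continuity, the suprema of $Y$ below reduce to countable ones.

\begin{theorem}\label{thm:Q}
For every $S\subset T$, with absolute constants,
\[
Q(S)\asymp g(S)+(1+\ell(S))\sqrt{M(S)} .
\]
Moreover, $S$ is Donsker if and only if it is pregaussian and $\ell(S)<\infty$.
\end{theorem}

\begin{theorem}\label{thm:gauss}
For $X=\Phi(Y)$, a function $w:T\to[0,\infty)$ is admissible if and only if it is pregaussian, it satisfies \eqref{eq:env}, and $\lambda\ell(T_\lambda)\to0$ as $\lambda\to0$.
\end{theorem}

For weights that do not depend on time, the criterion can be written in terms of $d$ and the tail of $\sup Y$. Let $M_x=M(E\times\{x\})$. Thus $M_x=\P^*(\exists t:X_t\leq x)$ for $x\leq1/2$, and $M_x=\P(\exists t:X_t>x)$ for $x>1/2$. With Talagrand's functional $\gamma_2$ \cite{Tal}, let
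\[
\Gamma(x)=\gamma_2\big(E,\ \min\{1,d^2\log(1/x)\}^{1/4}\big),\qquad0<x\leq1/2 .
\]

\begin{corollary}\label{cor:gauss}
For $X=\Phi(Y)$, a positive function $w=w(x)$ is admissible if and only if $\sqrt d$ is a continuous Gaussian distance on $E$, the test \eqref{eq:I} holds, and
\begin{equation}\label{eq:explicit}
w(x)^2\big(M_x+\hat x\,\Gamma(\hat x)^2\big)\to0\qquad\text{as }\hat x\to0 .
\end{equation}
\end{corollary}

The proofs are at the end of the section.

\subsection{One slice}

Fix $0<x\leq1/2$. A \emph{slice at level $x$} is a set of points $\tau$ with $x/2<p_\tau\leq x$. Put
\[
u=\Psi^{-1}(x),\qquad u'=\Psi^{-1}(x/2),\qquad v=u+2 .
\]
For $z\geq0$ we have $\max(z,3/4)\leq\phi(z)/\Psi(z)\leq z+1$. It follows that $\Psi(z)e^{z^2/2}$ decreases, and that
\begin{gather*}
u'-u\leq\min(1,3/v),\qquad\log(8/x)\leq v^2\lesssim\log(1/x),\\
vx\lesssim\phi(z)\leq vx\quad(u\leq z\leq u').
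\end{gather*}
On a slice we use the distance and the width
\[
D(\sigma,\tau)=v\big(d(\sigma,\tau)+|u_\sigma-u_\tau|\big),\qquad\zeta(B)=v\,\E\sup_{\sigma\in B}Y_\sigma .
\]

\begin{lemma}\label{lem:pair}
For $\sigma,\tau$ in a slice at level $x$,
\[
\P(A_\sigma\sd A_\tau)\asymp x\min\{1,D(\sigma,\tau)\},\qquad\P(A_\sigma\cap A_\tau)\leq xe^{-u^2d(\sigma,\tau)^2/8}.
\]
\end{lemma}
\begin{proof}
Write $d=d(\sigma,\tau)=2\sin(\theta/2)$ with $0\leq\theta\leq\pi$, and $z=u_\sigma$. The derivative of $\P(Y_\sigma>z,Y_\tau>z)$ with respect to the correlation is the joint density at $(z,z)$. Integrating this, we get
\begin{align*}
\Delta:=\P(\{Y_\sigma>z\}\sd\{Y_\tau>z\})&=\frac{e^{-z^2/2}}\pi\int_0^\theta e^{-z^2\tan^2(\alpha/2)/2}\,d\alpha\\
&\asymp\phi(z)\min(\theta,1/v)\asymp x\min(vd,1).
\end{align*}
Moreover $|\P(A_\sigma\sd A_\tau)-\Delta|\leq|p_\sigma-p_\tau|\leq\P(A_\sigma\sd A_\tau)$. Hence $\P(A_\sigma\sd A_\tau)\asymp\Delta+|p_\sigma-p_\tau|$. Since $|p_\sigma-p_\tau|\asymp xv|u_\sigma-u_\tau|$ and $v|u_\sigma-u_\tau|\leq3$, the first claim follows.

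On $A_\sigma\cap A_\tau$ we have $Y_\sigma+Y_\tau\geq2u$, and this sum has variance $4-d^2$. For $d<2$ the probability is therefore at most $\Psi(u+ud^2/8)\leq xe^{-u^2d^2/8}$. For $d=2$ it is zero.
\end{proof}

\begin{lemma}\label{lem:kfold}
Let $B\cup\{\tau\}$ be a slice at level $x$, and suppose $D(\sigma,\tau)\leq\delta$ for all $\sigma\in B$, where $0<\delta\leq v$. For every positive integer $k\geq\zeta(B)^2/(\delta^2\vee\delta^4)$,
\[
\P^*\big(\exists\sigma\in B:\ \omega_1,\dots,\omega_k\in A_\sigma\sd A_\tau\big)\leq\big(4x(\delta\wedge1)e^{18(\delta^2\vee1)}\big)^k .
\]
\end{lemma}
\begin{proof}
Decompose
\begin{equation}\label{eq:reg}
Y_\sigma=r_\sigma Y_\tau+Z_\sigma,\qquad r_\sigma=1-d(\sigma,\tau)^2/2,
\end{equation}
where the process $Z$ is independent of $Y_\tau$. Here $r_\sigma\geq1/2$ and $\|Z_\sigma\|_2\leq\delta/v$, and $v\E\sup_BZ\leq\zeta(B)$ by Jensen's inequality. On $A_\sigma\sd A_\tau$ we have $(Y_\sigma-u_\sigma)(Y_\tau-u_\tau)\leq0$, so
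\[
r_\sigma|Y_\tau-u_\tau|\leq|Z_\sigma|+|u_\sigma-u_\tau|+(1-r_\sigma)u_\tau .
\]
Since $u_\tau\leq v$, the variable $\eta=v|Y_\tau-u_\tau|$ then satisfies $\eta\leq2v|Z_\sigma|+2\delta+\delta^2$. Using superscripts for the independent copies, the event in the lemma implies
\[
\sum_{i\leq k}\eta^i\leq k(2\delta+\delta^2)+2R,\qquad R=v\sup_{\sigma\in B}\sum_{i\leq k}|Z^i_\sigma|,
\]
and $R$ is independent of the $\eta^i$.

The density of $\eta$ at $s$ is at most $2v^{-1}\phi(u_\tau)e^{s}\leq2xe^s$. Hence $\E e^{-\theta\eta}\leq4x/\theta$ for $\theta\geq2$. Next, $R$ is the maximum, over the $2^k$ choices of signs, of variables distributed as $\sqrt k\,v\sup_BZ$. Gaussian concentration gives
\[
\E e^{2\theta R}\leq2^k\exp\big(2\theta\sqrt k\,\zeta(B)+2\theta^2k\delta^2\big).
\]
By Markov's inequality, the probability in question is at most
\[
\Big[\frac{8x}\theta\exp\Big(\theta(2\delta+\delta^2)+\frac{2\theta\zeta(B)}{\sqrt k}+2\theta^2\delta^2\Big)\Big]^k .
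\]
Take $\theta=2/(\delta\wedge1)$.
\end{proof}

The next lemma supplies cells to which Lemma~\ref{lem:kfold} applies. Small cells are controlled by $g(S)$, and large ones by $M(S)$ and $\ell(S)$.

\begin{lemma}\label{lem:cells}
Let $S\subset T$ with $g(S)<\infty$ and $b:=1+\ell(S)<\infty$. Let $S'\subset S$ be a nonempty slice at level $x$, and put
\[
\Lambda=\log(8M(S)/x),\qquad\kappa(\delta)=\sup_{0<\varepsilon\leq\delta}\varepsilon\log\cN(S',D,\varepsilon).
\]
Then $\log4<\Lambda\leq v^2$, and the following hold.
\begin{enumerate}[\textup{(}i\textup{)}]
\item $\kappa(1)\lesssim g(S)^2/x$, and $\kappa(0+)=0$ if $S'$ is pregaussian. For $0<\delta\leq1$, the slice $S'$ has a $(C(1+\kappa(\delta)/\delta),Cx\delta)$-net.
\item For $1\leq\delta\leq\sqrt\Lambda$, the slice $S'$ can be partitioned into at most $\exp(Cb^2\Lambda^2/\delta^2)$ cells $B$ of $D$-diameter at most $\delta$, with $\zeta(B)\lesssim b\Lambda$.
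\end{enumerate}
\end{lemma}
\begin{proof}
Write $M=M(S)$. The bounds on $\Lambda$ follow from $x/2<M\leq1$.

(i) The claims about $\kappa$ follow from Lemma~\ref{lem:pair}, Sudakov's minoration and \eqref{eq:gfacts}. Cover $S'$ by at most $e^{\kappa(\delta)/\delta}$ balls $B$ of $D$-radius $\delta$. Dudley's bound gives
\[
\zeta(B)\lesssim\int_0^\delta(\kappa(\delta)/\varepsilon)^{1/2}\,d\varepsilon\lesssim(\kappa(\delta)\delta)^{1/2}.
\]
Now apply Lemma~\ref{lem:kfold}.

(ii) We claim that $S'$ is covered by at most $e^\Lambda$ sets $B\subset S'$ with $\zeta(B)\lesssim b\Lambda$. Given this, Sudakov's minoration splits each $B$ into at most $\exp(Cb^2\Lambda^2/\delta^2)$ sets of $vd$-diameter at most $\delta/2$. Splitting the range of $vu_\sigma$ into six intervals of length at most $1/2$ then proves (ii), since $\Lambda\leq\Lambda^2/\delta^2$.

If $v^2\leq64\Lambda$, the claim holds with $B=S'$, because $1+u_\sigma\leq v$ gives $\zeta(S')\leq v^2\ell(S)$. Suppose then that $v^2>64\Lambda$. We have $u\geq3v/4$, $u^2\geq36\Lambda$ and $M=xe^\Lambda/8<1/4$. Put $r=4\sqrt\Lambda/u<1$. If $S'$ contained $N=\lfloor e^\Lambda\rfloor$ points at mutual $d$-distance at least $r$, Bonferroni's inequality and Lemma~\ref{lem:pair} would give
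\[
M\geq\frac{Nx}2-\frac{N^2x}2e^{-2\Lambda}\geq\frac38Nx\geq\frac9{32}xe^\Lambda=\frac94M,
\]
which is impossible. So $S'$ is covered by at most $e^\Lambda$ balls of $d$-radius $r$.

Let $B\subset S'$ be such a ball, with center $\tau\in B$. Use the decomposition \eqref{eq:reg}, and let $\mu\geq0$ be a median of $\sup_BZ$. Put $z=(1+r^2)(u'-\mu)_+$. If $Y_\tau>z$ and $\sup_BZ\geq\mu$, then
\[
\sup_BY\geq(1-r^2/2)Y_\tau+\mu>u',
\]
so some $A_\sigma$, $\sigma\in B$, occurs. By independence, $\Psi(z)\leq2M<1/2$, and in particular $z>0$. If $z\leq u$, then
\[
xe^{u(u-z)/2}\leq\Psi(z)\leq2M\leq xe^\Lambda .
\]
Thus $z\geq u-2\Lambda/u$ in all cases, and
\[
\mu\leq u'-z+r^2u'\leq\frac3v+\frac{2\Lambda}u+r^2u'\lesssim\frac\Lambda v .
\]
Finally, $\|Z_\sigma\|_2\leq r$ on $B$, so Gaussian concentration gives
\[
\E\sup_BY=\E\sup_{\sigma\in B}(Y_\sigma-Y_\tau)\leq\mu+Cr\lesssim\Lambda/v .
\]
This proves the claim.
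\end{proof}

\subsection{Combining the slices}

\begin{proposition}\label{prop:upper}
Let $S\subset T$ with $b=1+\ell(S)<\infty$, and put $K=nM(S)/b^2$. Then
\[
\E^*\|\nu_n\|_S\lesssim g(S)+n^{-1/2}b^2\log^2(e+K).
\]
\end{proposition}
\begin{proof}
For $K\leq1$ this follows from Lemma~\ref{lem:basic}. Assume $K>1$ and $g(S)<\infty$, and put
\[
\Lambda_0=36+4\log K,\qquad\Theta=\sqrt n\,g(S)+b^2\Lambda_0^2 .
\]
Split $S$ into its slices at the levels $x=2^{-j}$, $j\geq1$, and discard the empty ones. The values $\Lambda=\log(8M(S)/x)$ are positive and lie in an arithmetic progression with step $\log2$.

\emph{Slices with $\Lambda\leq\Lambda_0$.} There are at most $2\Lambda_0$ of them, and each has a $(C\Theta,C\Theta/n)$-net. Indeed, if $nx\geq\Theta$, use Lemma~\ref{lem:cells}(i) with $\delta=\Theta/(nx)$, and note that $\kappa(\delta)/\delta\lesssim ng(S)^2/\Theta\leq\Theta$. If $nx<\Theta$, Lemmas~\ref{lem:cells}(ii) and~\ref{lem:kfold} with $\delta=1$ give a $(Cb^2\Lambda^2,Cx)$-net. The union of these slices therefore also has a $(C\Theta,C\Theta/n)$-net. By Lemma~\ref{lem:net}(i), it contributes at most $C\Theta/\sqrt n$.

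\emph{Slices with $\Lambda>\Lambda_0$.} Apply Lemma~\ref{lem:cells}(ii) with $\delta=\sqrt\Lambda/6\geq1$, and choose a center $\tau_B$ in each cell. There is an absolute constant $C_1\geq1$ such that, for $k\geq C_1b^2$, the number of cells is at most $e^{k\Lambda/4}$ and Lemma~\ref{lem:kfold} applies, with the bound $(4xe^{\Lambda/2})^k$. If $\sigma\in B$ and $N_n(A_\sigma)\geq2k$, then $A_{\tau_B}$ or $A_\sigma\sd A_{\tau_B}$ contains $k$ sample points. Since $x=8M(S)e^{-\Lambda}$, the outer probability that this happens somewhere in the slice is at most
\[
2\binom nk\big(4xe^{3\Lambda/4}\big)^k\leq2\big(32eKe^{-\Lambda/4}\big)^k\leq2^{1-k}e^{-(\Lambda-\Lambda_0)/4}.
\]
Summing over the slices and over $k$, we get $\E^*\sup N_n(A_\sigma)\lesssim b^2$, where the supremum is over all these slices. On them we also have $np_\sigma\leq8b^2Ke^{-\Lambda_0}\leq b^2$. So they contribute at most $Cb^2/\sqrt n$.
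\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:Q}]
For the upper bound, use Lemma~\ref{lem:basic} when $K\leq1$. When $K>1$, use Proposition~\ref{prop:upper} and $\log^2(e+K)\lesssim\sqrt K$.

In view of Lemma~\ref{lem:basic}, the lower bound follows from $\ell(S)\leq7+CQ(S)$. It suffices to prove this for finite $S$. Let $V_\tau=Y_\tau/(1+u_\tau)$ and $\ell_0=\E\max_SV$, so that $\ell(S)\leq2\ell_0+1$. We may assume $\ell_0\geq3$. Take $n=\lfloor\ell_0^2/9\rfloor$, and let $\hat\tau$ maximize $\bar V=n^{-1}\sum_{i\leq n}V^i$ over $S$. The variable $\max\bar V$ has mean $\ell_0/\sqrt n\geq3$ and variance at most $1/n$. The process $V^i-\bar V$ is independent of $\bar V$, is centered, and has variance at most $1-1/n$. Hence $V^i_{\hat\tau}$ has mean at least $3$ and variance at most $1$. By Chebyshev's inequality,
\[
\P(\omega_i\in A_{\hat\tau})\geq\P(V^i_{\hat\tau}>1)\geq3/4 .
\]
Since $p_{\hat\tau}\leq1/2$, we get $Q(S)\geq\E\nu_n(\hat\tau)\geq\sqrt n/4$, and so $\ell_0\lesssim Q(S)$.

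A Donsker set is pregaussian and has $Q(S)<\infty$, hence $\ell(S)<\infty$. Conversely, let $S$ be pregaussian with $\ell(S)<\infty$. Each slice of $S$ is Donsker by Lemmas~\ref{lem:cells}(i) and~\ref{lem:net}(ii). For $S_x=\{\tau\in S:p_\tau\leq x\}$, Proposition~\ref{prop:upper} gives $\limsup_n\E^*\|\nu_n\|_{S_x}\lesssim g(S_x)$. By \eqref{eq:gfacts}, this tends to zero with $x$. As $S\setminus S_x$ is a finite union of slices, $S$ is Donsker.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We may assume $w\not\equiv0$. An admissible weight is pregaussian and satisfies \eqref{eq:env}. Since $M(T_\lambda)$ stays bounded away from zero as $\lambda\to0$, Theorems~\ref{thm:main} and~\ref{thm:Q} give $\lambda\ell(T_\lambda)\to0$.

Conversely, assume the three conditions. Lemma~\ref{lem:I} gives \eqref{eq:I}. Let $G$ be the Gaussian process with the covariance of $w\nu_1$. Dividing $G$ by $w$ shows that each $T_\lambda$ is pregaussian. Also $\ell(T_\lambda)$ is non-increasing in $\lambda$, hence finite for all $\lambda>0$. So $T_\lambda$ is Donsker by Theorem~\ref{thm:Q}. Further,
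\[
\lambda g(T_\lambda)\leq\lambda\E\|G/w\|_{T_\lambda}+\lambda a(T_\lambda),
\]
and the last term tends to zero in both limits. The first term on the right is at most $\E\|G\|_{T_\lambda}$, which tends to zero as $\lambda\to\infty$ by \eqref{eq:series} and \eqref{eq:gfacts}. For each $\eta>0$ it is also at most $\E\|G\|_{\{w\leq\eta\}}+(\lambda/\eta)\E\|G\|_T$, so it tends to zero as $\lambda\to0$. Finally, $\lambda(1+\ell(T_\lambda))\sqrt{M(T_\lambda)}\to0$ in both limits by assumption. Theorem~\ref{thm:Q} now gives condition (ii) of Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Recall that $\sqrt d$ is the $L_2$ distance of a Gaussian process, namely L\'evy's Brownian motion indexed by the points $Y_t$ of $L_2(\P)$. By Lemma~\ref{lem:pair},
\begin{equation}\label{eq:level}
\P(A_{s,x}\sd A_{t,x})\asymp\hat x\min\{1,d(s,t)^2\log(1/\hat x)\}^{1/2}.
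\end{equation}
So, for each $x$, the set $E\times\{x\}$ is pregaussian if and only if $\sqrt d$ is a continuous Gaussian distance. This condition and \eqref{eq:I} are thus necessary, and we assume both. Since $d\leq\sqrt{2d}$, comparison gives $\E\sup_t|Y_t|<\infty$. Hence $\ell(T)<\infty$, and $M_x\to0$ as $\hat x\to0$.

By \eqref{eq:level} and the majorizing measure theorem,
\[
g(E\times\{x\})\asymp\sqrt{\hat x}\,(1+\Gamma(\hat x)).
\]
On each half of the slice $\{(t,y):x/2<\hat y\leq x\}$, compare $W(t,y)$ with $CW(t,x)+\beta(\hat y)$, where $\beta$ is an independent Brownian motion. This shows that the slice is pregaussian, hence Donsker by Theorem~\ref{thm:Q}. It also shows that $g$ of the slice is at most $C\sqrt x(1+\Gamma(x))$. We have $\Gamma(2^{-i}x)\leq(1+i)^{1/4}\Gamma(x)$, so summing over slices gives
\[
g(\{\tau:p_\tau\leq x\})\lesssim\sqrt x\,(1+\Gamma(x)).
\]

Put $q(x)=\sqrt{M_x}+\sqrt{\hat x}\,\Gamma(\hat x)$, which tends to zero as $\hat x\to0$. By Theorem~\ref{thm:Q}, both $Q(E\times\{x\})$ and $Q(E\times(0,x])$ are comparable to $q(x)$ for $x\leq1/2$, with constants depending on $\ell(T)$. The same holds for $E\times\{x\}$ and $E\times[x,1)$ when $x>1/2$. There are two consequences. First, $Q(\{p_\tau\leq x\})\to0$ as $x\to0$, so $T$ is Donsker. Second, by monotone convergence, $Q(T_\lambda)$ is comparable to $\sup\{q(x):w(x)>\lambda\}$.

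By Theorem~\ref{thm:main}, $w$ is therefore admissible if and only if
\[
\lambda\sup\{q(x):w(x)>\lambda\}\to0\qquad\text{as }\lambda\to\infty .
\]
Since $\bar w$ is finite and $q(x)\to0$ as $\hat x\to0$, this is equivalent to \eqref{eq:explicit}.
\end{proof}

\section{Examples}\label{s:ex}

For Brownian motion on $[1,2]$, Yang \cite[Theorem 4.1]{Yang} proved the CLT for regularly varying weights of index $-\alpha$, $0<\alpha<1/2$, under monotonicity assumptions. For fractional Brownian motion on an interval starting at $0$, the unweighted CLT fails \cite{KKZ}, while Kevei and Mason \cite{KM} showed that it holds with the weights $t^\kappa$, $\kappa>0$. We find the exact boundary in both cases.

\begin{theorem}\label{thm:fbm}
Let $B$ be a sample continuous fractional Brownian motion of index $0<H<1$, and let $X_t=\Phi(t^{-H}B_t)$.
\begin{enumerate}[\textup{(}i\textup{)}]
\item For $E=[1,2]$, a positive function $w=w(x)$ is admissible if and only if it is bounded on compact subsets of $(0,1)$ and
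\[
w(x)^2\,\hat x\,(\log(1/\hat x))^{1/(2H)}\to0\qquad\text{as }\hat x\to0 .
\]
\item For $E=(0,1]$, a positive non-decreasing function $w=w(t)$ is admissible if and only if $w(t)^2\log\log(1/t)\to0$ as $t\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
In this proof constants may depend on $H$. Put $Y_t=t^{-H}B_t$. The process $s\mapsto Y_{e^s}$ is stationary. Its correlation function $r$ satisfies $1-r(s)\sim|s|^{2H}/2$ as $s\to0$, $r(s)<1$ for $s\neq0$, and $r(s)\to0$ as $s\to\infty$.

(i) On $[1,2]$ we have $d(s,t)\asymp|s-t|^H$. By Dudley's bound, $\sqrt d$ is a continuous Gaussian distance and $\Gamma(x)^2\lesssim\log\log(e^e/x)$. Pickands' theorem \cite{Pic}, \cite[Theorem D.2]{Pit} states that $\P(\sup_{[1,2]}Y>u)/(u^{1/H}\Psi(u))$ has a positive finite limit as $u\to\infty$. Hence
\[
M_x\asymp\hat x(\log(1/\hat x))^{1/(2H)},
\]
and \eqref{eq:explicit} is the stated limit. The test \eqref{eq:I} implies local boundedness. Conversely, local boundedness and the stated limit give $x\bar w(x)^2=O((\log(1/x))^{-1/(2H)})$, which implies \eqref{eq:I}. Apply Corollary~\ref{cor:gauss}.

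(ii) Let $S=[t,1]\times(0,1)$ and $\psi(t)=(\log\log(e^e/t))^{1/2}$. The set $S$ is covered by $O(\log(e/t))$ rescaled copies of $[1,2]\times(0,1)$. So it is Donsker by (i), and Gaussian concentration gives $g(S)+\ell(S)\lesssim\psi(t)$. The points $2^{-i}$ are uniformly separated for $d$, so Sudakov's minoration gives $\psi(t)\lesssim\E\sup_{[t,1]}|Y|\leq\ell(S)$. As $M(S)\geq1/2$, Theorem~\ref{thm:Q} shows that $Q(S)\asymp\psi(t)$. Therefore
\[
Q(T_\lambda)\asymp\sup\{\psi(t):w(t)>\lambda\}.
\]
It follows that $\lambda Q(T_\lambda)\to0$ as $\lambda\to0$ if and only if $w(t)\psi(t)\to0$ as $t\to0$. In that case each $T_\lambda$ lies in a set $S$ as above, and is Donsker. The other conditions of Theorem~\ref{thm:main} hold because $w$ is bounded.
\end{proof}

Finally, the WL-condition is not necessary, even for power weights.

\begin{proposition}
Let $\xi_0,\xi_3,\xi_4,\dots$ be independent standard normal variables. For $t\in E=\{3,4,\dots\}$ put
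\[
\delta_t=(\log t)^{-5/4},\qquad Y_t=(1-\delta_t^2)^{1/2}\xi_0+\delta_t\xi_t,\qquad X_t=\Phi(Y_t).
\]
Then $w(x)=\hat x^{-\alpha}$ is admissible for every $0\leq\alpha<1/2$, but $(X;w)$ satisfies the WL-condition for no positive function $w$.
\end{proposition}
\begin{proof}
We have $d(s,t)\leq2\delta_s+2\delta_t$, so $\sqrt d$ is dominated by the $L_2$ distance of the sequence $(2\delta_t)^{1/2}\xi_t$. This sequence tends to zero almost surely, since $\delta_t\log t\to0$. Hence $\sqrt d$ is a continuous Gaussian distance, and $\Gamma(x)\lesssim(\log(1/x))^{1/4}$. Gaussian concentration gives $M_x\leq\hat x^{1-o(1)}$ as $\hat x\to0$. Corollary~\ref{cor:gauss} proves the first claim.

Suppose that the WL-condition holds with some $w$, $\rho$ and $L$. For large $N$ put $\varepsilon^2=1/\log N$. By \eqref{eq:gfacts}, $\cN(E,\rho,\varepsilon/2)\leq\sqrt N$. So there is a set $F\subset\{N+1,\dots,2N\}$ with at least $\sqrt N$ points and $\rho$-diameter at most $\varepsilon$. Fix $t\in F$. With probability at least $1/4$, we have $\xi_t\leq0$ and $\xi_s\geq\frac12\sqrt{\log N}$ for some $s\in F$. If also $-\frac12\delta_{2N}\sqrt{\log N}<\xi_0\leq0$, then $X_t\leq1/2<X_s$. By independence, the WL-condition at $x=1/2$ gives
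\[
(\log N)^{-3/4}\lesssim\frac L{w(1/2)^2\log N},
\]
which is false for large $N$.
\end{proof}

\section*{Appendix}

The proof below applies the self-bounding argument of \cite[Chapter 3]{BLM} to measurable covers.

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Write $a=a(S)$, $Q=Q(S)$ and $z=y\sqrt n$. By Lemma~\ref{lem:basic}, $a\leq\sqrt a\leq8Q$. For $\beta\in\mathbb Q^n$, let $F(\beta)$ be the measurable cover on $\Omega^n$ of
\[
\sup_{\tau\in S}\Big|\sum_{i\leq n}\beta_i\1_{A_\tau}(\omega_i)\Big| ,
\]
and put $V=F(1,\dots,1)$. Measurable covers are almost surely monotone, subadditive and positively homogeneous. Hence, outside one null set, $F$ is a seminorm on $\mathbb Q^n$. It satisfies $F(e_i)\leq1$ for the unit vectors $e_i$, and $F(\beta)\leq|\beta|\sqrt V$ by the Cauchy--Schwarz inequality. It therefore extends to a seminorm on $\R^n$. If $\beta_i=0$, then $F(\beta)$ has a version that does not depend on $\omega_i$, since coordinate projections preserve covers \cite[Section 1.2]{VW}.

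Let $\epsilon$ be a vector of independent random signs, and put
\[
R=\E_\epsilon F(\epsilon),\qquad R_i=\E_\epsilon F(\epsilon-\epsilon_ie_i).
\]
Convexity and the triangle inequality give $0\leq R-R_i\leq1$. The identity $(n-1)\epsilon=\sum_i(\epsilon-\epsilon_ie_i)$ gives $\sum_i(R-R_i)\leq R$. By the Efron--Stein inequality,
\[
\operatorname{Var}R\leq\E\sum_i(R-R_i)^2\leq\E R .
\]
The same argument with $(1,\dots,1)$ in place of $\epsilon$, and with monotonicity of covers in place of convexity, gives $\operatorname{Var}V\leq\E V$.

By desymmetrization \cite[Lemma 2.3.6]{VW}, $\E R\leq2\sqrt nQ+\sqrt n\,a\leq z/16$. Also $\E V\leq na+\sqrt nQ\leq na+z$. Chebyshev's inequality yields
\[
\P(R>z/8)\leq16/z,\qquad\P(V>2(na+z))\leq1/z .
\]
Conditionally on the sample, $F$ is convex and $\sqrt V$-Lipschitz. The concentration inequality for such functions \cite[Theorem 6.10]{BLM} gives $\P_\epsilon(F(\epsilon)>R+s)\leq e^{-s^2/(8V)}$. Since $4na/z^2\leq1/2$, symmetrization for probabilities \cite[Lemma 2.3.7]{VW} now gives
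\[
\P^*(\|\nu_n\|_S>y)\leq4\P(F(\epsilon)>z/4)\leq\frac{68}z+4\exp\Big(-\frac{z^2}{1024(na+z)}\Big).
\]
The last exponential is at most $\exp(-y^2/(2048a))+\exp(-z/2048)$, and $\exp(-z/2048)\leq C/z$.
\end{proof}

\end{document}
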